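\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\kt}{\widetilde{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Midpoint-Rule Proof of Convergence for\\ Hilbert Space Gaussian Process Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Solin and S\"arkk\"a for the expansion of a stationary covariance function in Dirichlet eigenfunctions of the Laplace operator. Seen from the center of the domain, the eigenfunctions are alternately cosines and sines. The odd terms of the expansion are therefore a midpoint rule for the cosine part of the Wiener--Khinchin integral, and the even terms are a midpoint rule for the sine part. Comparing each term with the integral over its own cell proves the theorem, with no separate analysis of the boundary effect or of the discarded terms of the series. We obtain the univariate theorem under weaker assumptions and with smaller constants, and the multivariate theorem by taking products. The original multivariate statement is false if read literally. We prove it with two corrections and show by counterexamples that neither can be omitted.

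\medskip
\noindent\textbf{Keywords} Gaussian process regression $\cdot$ Laplace operator $\cdot$ reduced-rank approximation $\cdot$ midpoint rule
\end{abstract}

\section{Introduction}
Gaussian process (GP) regression \citep{RW} estimates a function $f$ from data under the model
\begin{equation} \label{eq:model}
  f \sim \mathcal{GP}(0,k(\bx,\bx')), \qquad y_i = f(\bx_i) + \varepsilon_i, \qquad i = 1,\ldots,n,
\end{equation}
with independent errors $\varepsilon_i \sim \mathcal{N}(0,\sigma_\mathrm{n}^2)$. Solving it directly takes $\mathcal{O}(n^3)$ operations. The cost drops to $\mathcal{O}(nm^2)$ when $k$ is replaced by a covariance function of rank $m<n$.

In the Hilbert space method of \citet{SS}, the replacement is built from $m$ Laplace eigenfunctions of a box, weighted by the spectral density of $k$. Its practical use is studied by \citet{RM}. The method is justified by Theorems~1 and~4 of \citet{SS}, which bound the error by a term inversely proportional to the size of the box plus a tail integral of the spectral density. The original proof uses eight lemmas in one dimension and two more in higher dimensions. More recently, \citet{JH} extended the univariate bound to derivatives of the process, and \citet{ZL} obtained faster rates for squared exponential and Mat\'ern covariance functions.

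In this work we prove the general bound directly. We write the covariance function and its approximation as sums of integrals over the same frequency cells, and subtract. The tools are the addition formula for the cosine and the fundamental theorem of calculus.

Section~\ref{sec:approx} recalls the approximation. Section~\ref{sec:conv} states the theorems and explains the corrections to the multivariate one. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes. The two convergence proofs are given in full in Appendix~\ref{app}.

\section{Approximating the Covariance Function} \label{sec:approx}
Let $k$ be a stationary covariance function on $\R^d$ with an integrable spectral density $S \ge 0$. We take $S$ to be even in each variable. This is automatic if $d=1$ or $k$ is isotropic, and it is also used by \citet[Appendix~A.3]{SS}. The Wiener--Khinchin identity then reads
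\begin{equation} \label{eq:wk}
  k(\bx,\bx') = \frac{1}{(2\pi)^d} \int_{\R^d} S(\bw)\, e^{\mathrm{i}\bw^\mathsf{T}(\bx-\bx')} \dd\bw
  = \frac{1}{\pi^d} \int_{(0,\infty)^d} S(\bw) \prod_{i=1}^d \cos(\omega_i (x_i-x_i')) \dd\bw .
\end{equation}

Consider the box $[-L_1,L_1] \times \cdots \times [-L_d,L_d]$, and put $h_i = \pi/(2L_i)$ and $\bw_\bj = (j_1h_1,\ldots,j_dh_d)$. The Dirichlet eigenfunctions of $-\nabla^2$ on the box are
\begin{equation}
  \phi_\bj(\bx) = \prod_{i=1}^d \frac{1}{\sqrt{L_i}} \sin\big(j_i h_i (x_i+L_i)\big), \qquad j_1,\ldots,j_d \ge 1,
\end{equation}
with eigenvalues $\lambda_\bj = \norm{\bw_\bj}^2$. The approximation with $m = \hat m^d$ terms is
\begin{equation} \label{eq:km}
  \kt_m(\bx,\bx') = \sum_{j_1,\ldots,j_d=1}^{\hat m} S(\bw_\bj)\, \phi_\bj(\bx)\, \phi_\bj(\bx').
\end{equation}
For isotropic $k$ the weight $S(\bw_\bj)$ is usually written $S(\sqrt{\lambda_\bj})$. Throughout, the inputs lie in a fixed cube $[-\Lt,\Lt]^d$ with $0 < \Lt < \min_i L_i$, and uniform convergence refers to this cube.

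\section{Convergence Analysis} \label{sec:conv}
We state the result first on an interval and then on a box, and afterwards examine the multivariate assumptions.

\subsection{Univariate Dirichlet Case}
Let $d=1$ and $L=L_1$. Assume that $S$ is locally absolutely continuous on $(0,\infty)$ and that
\begin{equation} \label{eq:AC}
  A = \int_0^\infty S(\omega) \dd\omega < \infty, \qquad C = \int_0^\infty |S'(\omega)| \dd\omega < \infty .
\end{equation}
These conditions follow from those of \citet{SS}, who also require $S'$ to be bounded. The next theorem, proved in Appendix~\ref{app:1d}, is their Theorem~1 with a smaller constant and half the tail term.

\begin{theorem} \label{thm:1d}
Let $E = C + \Lt A$. For all $m \ge 1$, $L > \Lt$, and $x,x' \in [-\Lt,\Lt]$,
\begin{equation} \label{eq:1d}
  \big| k(x,x') - \kt_m(x,x') \big| \le \frac{E}{L} + \frac{1}{\pi} \int_{\frac{\pi m}{2L}}^\infty S(\omega) \dd\omega .
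\end{equation}
Moreover, $\lim_{L\to\infty} [\lim_{m\to\infty} \kt_m(x,x')] = k(x,x')$, and both limits are uniform.
\end{theorem}

\begin{remark} \label{rem:joint}
The bound also gives uniform convergence along any sequence with $L \to \infty$ and $m/L \to \infty$.
\end{remark}

\begin{corollary} \label{cor:post}
For fixed data and $\sigma_\mathrm{n} > 0$, the posterior mean and covariance in \eqref{eq:model} computed with $\kt_m$ converge uniformly to the exact ones along any such sequence.
\end{corollary}

\begin{proof}
Both are fixed polynomials in values of the covariance function and entries of $(\mathbf{K} + \sigma_\mathrm{n}^2 \mathbf{I})^{-1}$, where $\mathbf{K}$ is the Gram matrix. The former converge uniformly to bounded limits, and the latter converge by continuity of matrix inversion.
\end{proof}

\subsection{Multivariate Cartesian Dirichlet Case}
Now let $S$ be locally absolutely continuous on $(0,\infty)$ in each variable, and put $A = \int_{(0,\infty)^d} S(\bw) \dd\bw$. The constant $C$ must now bound the variation of $S$ in each variable, accumulated over the other variables. We assume that for $i=1,\ldots,d$ and all boxes under consideration
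\begin{equation} \label{eq:C}
  h_{i+1} \cdots h_d \sum_{j_{i+1},\ldots,j_d \ge 1} \int_{(0,\infty)^i}
  \big| \partial_i S(\omega_1,\ldots,\omega_i,\, j_{i+1}h_{i+1},\ldots,j_dh_d) \big| \dd\omega_1 \cdots \dd\omega_i \le C .
\end{equation}
For $i=d$ there is no sum, so for $d=1$ we recover \eqref{eq:AC}. The proof of the next theorem is in Appendix~\ref{app:nd}.

\begin{theorem} \label{thm:nd}
Let $E = C + \Lt A$, $L = \min_i L_i$, and $L_{\max} = \max_i L_i$. For all $\hat m \ge 1$ and $\bx,\bx' \in [-\Lt,\Lt]^d$,
\begin{equation} \label{eq:nd}
  \big| k(\bx,\bx') - \kt_m(\bx,\bx') \big| \le \frac{E\,d}{L}
  + \frac{1}{(2\pi)^d} \int_{\norm{\bw} \ge \frac{\pi \hat m}{2L_{\max}}} S(\bw) \dd\bw .
\end{equation}
Moreover, $\lim_{L_1,\ldots,L_d\to\infty} [\lim_{m\to\infty} \kt_m(\bx,\bx')] = k(\bx,\bx')$, and both limits are uniform.
\end{theorem}

Remark~\ref{rem:joint} and Corollary~\ref{cor:post} carry over to sequences with $L \to \infty$ and $\hat m/L_{\max} \to \infty$.

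\begin{remark} \label{rem:mono}
Condition \eqref{eq:C} holds for the standard covariance functions. Let $d \ge 2$ and let $S$ be nonincreasing in each $|\omega_i|$. The integral over $\omega_i$ in \eqref{eq:C} is then at most $S|_{\omega_i=0}$. Since $h\sum_{j\ge1} u(jh) \le \int_0^\infty u$ for nonincreasing $u \ge 0$, the constant
\[
  C = \max_i \int_{(0,\infty)^{d-1}} S|_{\omega_i=0}
\]
serves for every box. If $S(\bw) = s(\norm{\bw})$ is bounded, this constant is finite, because $\int_0^\infty s(r)\, r^{d-2} \dd r \le s(0) + \int_0^\infty s(r)\, r^{d-1} \dd r$. This covers all Mat\'ern and squared exponential covariance functions, also with a separate length-scale for each axis.
\end{remark}

\subsection{Comparison with the Original Multivariate Statement} \label{sec:corr}
Theorem~4 of \citet{SS} has the form \eqref{eq:nd}, with the larger factor $\pi^{-d}$ in front of the integral. Our version makes two corrections, and it makes precise the sense in which $E$ is independent of $d$. The examples below explain why. They play no part in the proofs.

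\paragraph{The cutoff is set by the longest side.}
The original tail integral starts at $\pi\hat m/(2L)$, which agrees with \eqref{eq:nd} on cubes. For general boxes it cannot be used. Take the squared exponential covariance function with $d=2$, an integer $L_1 = L$, and $\hat m = L^2$. As $L_2 \to \infty$ we have $\kt_m(\bz,\bz) \le \hat m^2 S(\bz)/(L_1L_2) \to 0$. The original bound would then give
\[
  k(\bz,\bz) \le \frac{2E}{L} + \frac{1}{\pi^2} \int_{\norm{\bw} \ge \pi L/2} S(\bw) \dd\bw,
\]
which is false for large $L$.

\paragraph{The univariate constants must be summable.}
The original hypothesis imposes the univariate conditions in each variable. The original proof applies the univariate bound along lines parallel to an axis and then sums or integrates over these lines. It thus tacitly treats the left side of \eqref{eq:C} as bounded. Conditions on individual lines do not suffice, even if they are uniform and $S$ is smooth and isotropic.

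To see this, let $d=4$ and $R \in \{4,4^2,4^3,\ldots\}$. The cube $[R,2R]^4$ contains $R^4/16$ points with odd integer coordinates, and their squared norms take at most $12R^2$ values. Hence at least $R^2/192$ of them have a common norm $r_R \in [2R,4R]$. Choose a smooth $b\colon \R \to [0,1]$ supported in $[-1,1]$ with $b(0)=1$, and set
\[
  S(\bw) = \sum_R R^{-2}\, b\big(R^2 (\norm{\bw} - r_R)\big).
\]
The terms have disjoint supports, so $S$ and its gradient are bounded. Term $R$ has integral $\mathcal{O}(1/R)$ over $\R^4$. Along any line it has integral $\mathcal{O}(1/R)$ and variation $\mathcal{O}(1/R^2)$, uniformly in the line. Thus $S$ is a spectral density that satisfies all the original univariate conditions on every line, with common constants.

Now let every $L_i$ equal $L = \pi N/2$ with $N$ odd, so that $h_i = 1/N$. Each of the chosen points is a frequency $\bw_\bj$ with all $j_i$ odd, for which $\phi_\bj(\bz)^2 = L^{-4}$. The series \eqref{eq:km} at $\bx=\bx'=\bz$ has nonnegative terms, and each $R$ contributes at least $L^{-4}/192$. Hence $\kt_m(\bz,\bz) \to \infty$ as $m\to\infty$, for arbitrarily large $L$. Both the bound and the limit statement fail.

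\paragraph{Dependence on the dimension.}
The constant $E = C + \Lt A$ is the same expression in every dimension. The quantities $A$ and $C$ belong to $S$ and may grow with $d$ along a family of densities, and such growth of $E$ is unavoidable. Let $s\colon\R\to[0,1]$ be smooth, even, compactly supported, and equal to $1$ on $[0,3]$, with $\int_0^\infty s = \pi$. For $S(\bw) = \prod_i s(\omega_i)$ we have $k(\bz,\bz)=1$, and the univariate constants do not depend on $d$. With all $L_i = \pi/2$ and $\hat m$ large, the tail integral vanishes, whereas the indices $\bj \in \{1,3\}^d$ alone give $\kt_m(\bz,\bz) \ge (4/\pi)^d$.

\section{Relationship to Other Proofs} \label{sec:related}
Earlier analyses work either with Riemann sums in the frequency domain or with periodized covariance functions in the input domain.

\subsection{Riemann Sum Arguments}
The closest argument is the original one. The view of \eqref{eq:km} as a quadrature rule is due to \citet{SS}. Like them, we use the classical bound on a Riemann sum by the total variation of the integrand, and we change one coordinate at a time.

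They first pass to the infinite series and split each product of eigenfunctions into a function of $x-x'$ and a function of $x+x'$. The first part is a Riemann sum of step $\pi/(2L)$. The second is an alternating series, which becomes two further sums when neighboring terms are paired. A fourth sum accounts for the truncation, and each of the four is estimated separately.

We leave the products whole and use cells of twice that width. By the textbook parity of the eigenfunctions of a symmetric interval, every term is then already a midpoint value of the correct integrand, so no alternating series arises. Truncation only leaves some cells of the exact integral unmatched, which gives the tail term at once. Both facts are preserved under products.

\subsection{Periodization and Reflection Arguments}
\citet{KSSUW} analyze the boundary error of Mat\'ern fields by writing the covariance on a box as a sum over reflected images. \citet{BGR} use Poisson summation to bound the aliasing and truncation errors of equispaced Fourier approximations. For \eqref{eq:km} itself, \citet{ZL} obtain aliasing bounds that decay exponentially in $L$ in the squared exponential and Mat\'ern cases. For those families such results are much sharper than $E/L$, but they do not cover the class in Theorem~\ref{thm:1d}. Under \eqref{eq:AC}, integration by parts gives the decay $k(x,x') = \mathcal{O}(1/|x-x'|)$, which is too slow for bounding the images term by term.

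A related idea appears in \citet{KS}, who recover a stationary covariance by averaging a Neumann (cosine) and a Dirichlet (sine) expansion. In our argument both families are found within the Dirichlet basis, on interlaced frequency grids.

\section{Conclusion and Discussion} \label{sec:concl}
We have shown that the Hilbert space approximation on a box is a sum of $2^d$ midpoint rules, one for each parity pattern of the index. The convergence theorem is the elementary error bound for these rules, and its constant is explicit. The argument depends on the trigonometric form of the eigenfunctions, so it does not address disks, spheres, or other domains.

\appendix
\section{Proofs of Convergence Theorems} \label{app}

\subsection{Proof of Theorem~\ref{thm:1d}} \label{app:1d}
Fix $x,x'$ and let $h = \pi/(2L)$. For $j=0,1,2,\ldots$ define
\[
  I_j = \{\omega > 0 : |\omega - jh| < h\}, \qquad
  g_j(\omega) = \begin{cases} \cos(\omega x)\cos(\omega x'), & j \text{ odd}, \\ \sin(\omega x)\sin(\omega x'), & j \text{ even}. \end{cases}
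\]
Then $|g_j| \le 1$ and $|g_j'| \le \frac12(|x-x'|+|x+x'|) \le \Lt$. Since $\sqrt{L}\,\phi_j(x) = \sin(jhx + j\pi/2)$, we have
\begin{equation} \label{eq:node}
  \phi_j(x)\,\phi_j(x') = g_j(jh)/L .
\end{equation}
Almost every $\omega>0$ lies in exactly two cells $I_j$, one odd and one even. For such $\omega$, the addition formula and the Cauchy--Schwarz inequality in $\R^2$ give
\begin{equation} \label{eq:part}
  \sum_{j:\,\omega\in I_j} g_j(\omega) = \cos(\omega(x-x')), \qquad \sum_{j:\,\omega\in I_j} |g_j(\omega)| \le 1 .
\end{equation}
The cells with $j\ge1$ have length $\pi/L$, and $g_0(0)=0$. Hence \eqref{eq:wk} and \eqref{eq:km} become
\begin{equation} \label{eq:key}
  \boxed{\;
  \pi\, k(x,x') = \sum_{j=0}^\infty \int_{I_j} S(\omega)\, g_j(\omega) \dd\omega, \qquad
  \pi\, \kt_m(x,x') = \sum_{j=0}^m \int_{I_j} S(jh)\, g_j(jh) \dd\omega . \;}
\end{equation}

Now subtract. The cells with $j>m$ lie in $(mh,\infty)$, so by \eqref{eq:part} they contribute at most $\int_{mh}^\infty S(\omega) \dd\omega$ in absolute value. On a cell with $j \le m$ the two integrands differ by at most
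\[
  h \Lt\, S(\omega) + |S(\omega) - S(jh)|,
\]
where the second term is absent for $j=0$ because $g_0(0)=0$. For $j\ge1$, the fundamental theorem of calculus on each half of $I_j$ gives
\begin{equation} \label{eq:ftc}
  \int_{I_j} |S(\omega) - S(jh)| \dd\omega \le h \int_{I_j} |S'(\omega)| \dd\omega .
\end{equation}
No point lies in more than two cells, so the cells with $j\le m$ contribute at most $2h(\Lt A + C) = \pi E/L$. This proves \eqref{eq:1d}.

Summing \eqref{eq:ftc} also gives $h\sum_{j\ge1} S(jh) \le A + hC$, so $\kt_m$ converges uniformly as $m\to\infty$. By \eqref{eq:1d} its limit is within $E/L$ of $k$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:nd}} \label{app:nd}
Let $H = h_1+\cdots+h_d \le \pi d/(2L)$. For $\bj \in \{0,1,2,\ldots\}^d$ define
\[
  Q_\bj = I_{j_1} \times \cdots \times I_{j_d}, \qquad G_\bj(\bw) = g_{j_1}(\omega_1) \cdots g_{j_d}(\omega_d),
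\]
where the $i$th factors are formed with $h_i$, $x_i$, and $x_i'$. Write $\bj \ge 1$ if all $j_i \ge 1$, and note that $G_\bj(\bw_\bj)=0$ otherwise. Multiplying \eqref{eq:node} and \eqref{eq:part} over the coordinates gives $\sum_{\bj:\,\bw\in Q_\bj} |G_\bj(\bw)| \le 1$ almost everywhere, and
\[
  \pi^d\, k(\bx,\bx') = \sum_{\bj} \int_{Q_\bj} S(\bw)\, G_\bj(\bw) \dd\bw, \qquad
  \pi^d\, \kt_m(\bx,\bx') = \sum_{\max_i j_i \le \hat m} \int_{Q_\bj} S(\bw_\bj)\, G_\bj(\bw_\bj) \dd\bw .
\]

Subtract again. If some $j_i > \hat m$, then $\norm{\bw} > \hat m h_i \ge \pi\hat m/(2L_{\max})$ on $Q_\bj$. These cells lie in one of the $2^d$ orthants, so together they contribute at most $2^{-d}$ times the integral in \eqref{eq:nd}. On every other cell the two integrands differ by at most
\[
  H \Lt\, S(\bw) + |S(\bw) - S(\bw_\bj)|,
\]
where the second term is present only for $\bj\ge1$. To bound that term, pass from $\bp_0 = \bw_\bj$ to $\bp_d = \bw$ through the points $\bp_i = (\omega_1,\ldots,\omega_i,\,j_{i+1}h_{i+1},\ldots,j_dh_d)$. Applying \eqref{eq:ftc} in the variable $\omega_i$ to $S(\bp_i) - S(\bp_{i-1})$ gives
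\begin{equation} \label{eq:var}
  \sum_{\bj\ge1} \int_{Q_\bj} |S(\bw) - S(\bw_\bj)| \dd\bw
  \le \sum_{i=1}^d h_i \sum_{\bj\ge1} \int_{Q_\bj} |\partial_i S(\bp_i)| \dd\bw
  \le 2^d H C .
\end{equation}
The last step uses \eqref{eq:C}: each of the first $i$ coordinates is covered at most twice, and integration over each later coordinate $\omega_l$ gives the factor $2h_l$. No point lies in more than $2^d$ cells, so the cells with $\max_i j_i \le \hat m$ contribute at most $2^d H (\Lt A + C)$. Since $(2/\pi)^d H \le d/L$, division by $\pi^d$ proves \eqref{eq:nd}.

Finally, \eqref{eq:var} gives $h_1\cdots h_d \sum_{\bj\ge1} S(\bw_\bj) \le A + HC$, so $\kt_m$ converges uniformly as $m\to\infty$. By \eqref{eq:nd} its limit is within $Ed/L$ of $k$. \qed

\end{document}
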